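# Proving optimality in robust subset selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust subset selection fits at most $k$ of $p$ predictors to the best $h$ of $n$ observations. Good fits are found quickly, but proving them nearly optimal has relied on exhaustive search or on guessed coefficient bounds. A polynomial-time procedure is given that returns a valid lower bound and valid Big-M parameters on every dataset. On Gaussian data, even with gross outliers of arbitrary leverage, its optimality gap tends to zero once $n$ exceeds a fixed power of $D=\min(k^2,p)$, up to logarithms. The power depends on the trimming level but not on the gap. At smaller powers, the attainable bound is the value of a scalar moment problem, and a lower bound for low-degree tests matches this value. For $h=0.9n$, the gap falls from 100% to zero at $n\approx D^2$. The case $k=p$ covers least trimmed squares in high dimensions.

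## 1 Introduction

Consider the linear model $Y=X\beta^0+\varepsilon$ with $n$ observations $(x_i,y_i)$, $p$ predictors, and sparse $\beta^0$. To cope with contamination, the robust subset selection ("robust subsets") estimator of Thompson (2020) chooses predictors and observations together:

$$
\Theta:=\min_{\|\beta\|_0\le k}f(\beta),\qquad f(\beta):=\min_{|I|\ge h}\ \frac12\sum_{i\in I}(y_i-x_i^T\beta)^2. \tag{1.1}
$$

For $k=p$, this is least trimmed squares (LTS; Rousseeuw 1984).

The appeal of mixed-integer optimization for (1.1) is that a fit $b$ comes with a lower bound $L\le\Theta$, and so with a relative optimality gap $(f(b)-L)/f(b)$. In Thompson's experiments, the heuristics nearly always found an excellent fit, yet the unaided solver never raised $L$ above zero. Progress required *Big-M parameters*: a bound $\mathcal M_\beta$ on the optimal coefficients and a bound $\mathcal M_\eta$ on the trimmed residuals. These were read off the heuristic fit and could exclude the optimum. That paper leaves two problems open: finding provably correct Big-M parameters without assumptions on $X$, and proving optimality at scale. We study both.

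### 1.1 Certified robust subsets

Call a procedure a *certificate* if its outputs $L,\mathcal M_\beta,\mathcal M_\eta$ are correct on every dataset. A statistical model is used only to assess how tight they are. Write

$$D:=\min(k^2,p).$$

Table 1 summarizes how much data a polynomial-time certificate needs on clean Gaussian samples. Each sample size is sufficient up to logarithms. No smaller power suffices in the low-degree model of computation.

| $h/n$ | Positive $L$ and bounded $\mathcal M_\beta$ | Vanishing gap |
|---|---|---|
| $[0.88,\,1)$ | $D^2$ | $D^2$ |
| $(2/3,\,0.88)$ | $D^2$ | $D^{t^\star}$ |
| $(8/15,\,2/3)$ | $D^4$ | $D^{t^\star}$ |
| $[1/2,\,8/15)$ | $D^6$ | $D^{t^\star}$ |

*Table 1: Sample sizes for certification. The finite integer $t^\star$, defined in Section 5, depends only on $h/n$.*

The main point is that $t^\star$ is finite. The trimmed loss is not a polynomial, so one expects a smaller gap to demand a relaxation of higher order. However, at distance $s$ from $\beta^0$, the relaxation errs by only a small multiple of $s^2$, while the objective grows by a fixed multiple of $s^2$. One fixed order therefore closes the gap.

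### 1.2 Contributions and organization

Section 2 reviews related work. Section 3 shows that tight Big-M parameters are NP-hard to compute in the worst case, and then constructs the certificate. Section 4 determines its guarantee under a Gaussian design (Theorem 1) and proves that a fixed order closes the gap (Theorem 2). Section 5 gives the matching lower bound (Theorem 3), and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Exact methods

Bertsimas, King and Mazumder (2016) derived coefficient bounds for untrimmed subset selection from conditions on $X$. Pilanci, Wainwright and El Ghaoui (2015) proved exactness of a relaxation on random designs, with a ridge penalty and no trimming. For (1.1), Insolia et al. (2020) set Big-M parameters from an ensemble of pilot fits, without a guarantee of validity.

For LTS, the exact algorithms of Mount et al. (2014) have an exponent that grows with $p$. Gómez and Neto (2025) strengthened the mixed-integer formulation, and Meng, Gómez and Mazumder (2026) combined branch-and-bound with hyperplane arrangements. We know of no earlier certificate with vanishing gap that runs in polynomial time when $k$ grows and a constant fraction is trimmed.

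### 2.2 Moment methods

Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020) used polynomials to certify that few Gaussian points lie near a hyperplane. We use that idea to exclude distant fits. Gollakota, Klivans and Kothari (2023) used the duality between moment matching and one-sided polynomial approximation to certify near-optimal classifiers. Their degree, and hence their sample exponent, grows with the accuracy.

Our lower bound follows the quiet planting approach of Bandeira, Kunisky and Wein (2020). Related barriers are known for certifying restricted isometry (Wang, Berthet and Plan 2016) and well-spread designs (Chen and d'Orsi 2022). The planted law uses the hidden directions of Diakonikolas, Kane and Stewart (2017), with moments matched conditionally as in Diakonikolas, Kong and Stewart (2019) and Diakonikolas et al. (2021).

## 3 Computational methods

### 3.1 Worst-case data

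No efficient rule can be both valid and tight on all data. Let $M^\star$ be the smallest value of $\|\beta^\star\|_\infty$ over the minimizers of (1.1).

**Proposition 1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every rational dataset, a number $M$ with $M^\star\le M\le2^{np}(1+M^\star)$.*

The proof adapts a reduction of Natarajan (1995). Kleinert et al. (2020) gave an analogue for bilevel programs.

### 3.2 A semidefinite relaxation

The inputs are an order $t$ and a warm start $(b,S)$, where $b$ is $k$-sparse and $S$ is positive definite with smallest eigenvalue $\mu$. Put $r_i=y_i-x_i^Tb$. Let $\zeta_i$ be the Euclidean norm of the $\min(2k,p)$ largest entries of $x_i$ in magnitude. Every feasible $\beta$ can be written as

$$\beta=b+uv,\qquad u\ge0,\quad v^TSv=1,\quad\|v\|_0\le2k.$$

Its $i$th residual is $r_i-uz_i$, where $z_i=x_i^Tv$ and $|z_i|\le\zeta_i/\sqrt\mu$.

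Throughout, $Z\sim N(0,1)$, and $\psi_0,\psi_1,\ldots$ are the orthonormal Hermite polynomials for its law. Define the real tensors

$$W_j^S(x):=\operatorname E(x+\mathrm i\xi)^{\otimes j}/\sqrt{j!},\qquad\xi\sim N(0,S).$$

They satisfy $\langle W_j^S(x),v^{\otimes j}\rangle=\psi_j(x^Tv)$ whenever $v^TSv=1$. For a tensor $T$ of order $j$, set

$$
N_j(T):=\begin{cases}(2k/\mu)^{j/2}\|T\|_\infty,&k^2\le p,\\ \mu^{-j/2}\|T\|_{\rm op},&k^2>p.\end{cases}
$$

Here $\|\cdot\|_\infty$ is the largest absolute entry, and $\|T\|_{\rm op}$ is the spectral norm of $T$ flattened to a $p^{\lfloor j/2\rfloor}\times p^{\lceil j/2\rceil}$ matrix. In both cases $|\langle T,v^{\otimes j}\rangle|\le N_j(T)$.

For an interval $J$ of values of $u$, we bound each observation's loss from below by its own polynomial $q_i=\sum_{j=0}^{2t}q_{ij}\psi_j$:

$$
\begin{aligned}
2L_J:=\sup_{\lambda\ge0,\,q}\quad&\sum_{i=1}^nq_{i0}-\sum_{j=1}^{2t}N_j\Big(\sum_{i=1}^nq_{ij}W_j^S(x_i)\Big)-(n-h)\lambda\\
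\text{s.t.}\quad&q_i(z)\le\min\Big\{\lambda,\ \inf_{u\in J}(r_i-uz)^2\Big\},\qquad|z|\le\zeta_i/\sqrt\mu,\quad i\in[n].
\end{aligned}\tag{3.1}
$$

Each constraint requires a bounded number of univariate polynomials to be nonnegative on intervals. Hence (3.1) is a semidefinite program of size polynomial in $n$ and $p^t$. The choice $q_i=0$ is always allowed, so the program can disregard an outlier without being told which rows are clean.

> **Algorithm 1: Certification**
>
> **Input:** $b$, $S$, and $t$.
>
> 1. Cover $[0,\infty)$ by $[n,\infty)$ and the intervals $[l/n,(l+1)/n]$ for $0\le l<n^2$.
> 2. Solve (3.1) for each interval $J$.
> 3. Set $L=\min_JL_J$ and $R=\sup\bigcup\{J:L_J\le f(b)\}$.
> 4. Return $L$, $\ \mathcal M_\beta=\|b\|_\infty+R/\sqrt\mu$, and $\mathcal M_\eta=\max_i(|r_i|+R\zeta_i/\sqrt\mu)$.

**Proposition 2.** *For every dataset and every warm start, $0\le L\le\Theta$, and every minimizer of (1.1) satisfies $\|\beta^\star-b\|_2\le R/\sqrt\mu$. Thus $\mathcal M_\beta$ and $\mathcal M_\eta$, possibly infinite, are valid.*

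Validity holds if any feasible point with nonnegative value replaces the optimum of (3.1). The points used in our proofs have entries at most $n^3$ in magnitude, and additive accuracy $1$ suffices. The ellipsoid method therefore runs Algorithm 1 in polynomial time, with an exponent that does not depend on $k$.

## 4 Optimality gap

### 4.1 Setup

The sample has $n_0$ clean rows and $m=n-n_0$ outliers, in unknown positions. The clean rows are independent, with

$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad\|\beta^0\|_0\le k,\qquad x_i\sim N(0,\Sigma).$$

The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The noise is independent of $x_i$, and its law $F$ has a bounded density and finite variance. The outliers are arbitrary in both $x$ and $y$ and may depend on the clean rows.

A warm start, which may depend on all the data, is *admissible* if the eigenvalues of $S$ lie in $[1/\kappa,\kappa]$ and

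$$\|b-\beta^0\|_2\le\kappa,\qquad\|S-\Sigma\|_\infty\le\kappa\sqrt{\log(np)/n}.$$

Errors are measured by

$$\rho:=\sqrt{D^t\log^{2t+1}(np)/n},\qquad\delta:=\rho+\|b-\beta^0\|_2.$$

For $0<\alpha<1$, the trimmed second moment of a random variable $U$ is

$$T_\alpha(U):=\max_{\lambda\ge0}\big\{\operatorname E\min(U^2,\lambda)-(1-\alpha)\lambda\big\}. \tag{4.1}$$

It equals the integral over $[0,\alpha]$ of the quantile function of $U^2$, so it is continuous under weak convergence. The maximum is attained at the $\alpha$-quantile, which is at most $\operatorname EU^2/(1-\alpha)$.

**Definition 1.** Let $\mathcal P_t$ be the set of laws of pairs $(\varepsilon,z)$ with $\varepsilon\sim F$ and $\operatorname E[z^j\mid\varepsilon]=\operatorname EZ^j$ for $j\le2t$. With $Z$ independent of $\varepsilon$, set

$$g(s):=T_\alpha(\varepsilon-sZ),\qquad g_t(s):=\inf_{\mathcal P_t}T_\alpha(\varepsilon-sz),\qquad\theta_t:=\inf_{s\ge0}g_t(s).$$

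Thus $g(s)$ is the population loss at distance $s$ from $\beta^0$, and $g_t(s)$ is the smallest loss compatible with $2t$ Gaussian moments.

Finally, let $K_t(x,z)=\sum_{j\le t}\psi_j(x)\psi_j(z)$. The Christoffel function is $\chi_t(x)=1/K_t(x,x)$, and we put $\alpha_t:=\chi_t(0)$. The first values are

$$\alpha_1=1,\qquad\alpha_2=\alpha_3=\tfrac23,\qquad\alpha_4=\alpha_5=\tfrac8{15},\qquad\alpha_6=\tfrac{16}{35}.$$

### 4.2 Results

**Theorem 1.** *Fix $F$, $\kappa$, $t\ge2$, and $\alpha_t<\underline\alpha\le\alpha<1$. Then $\theta_t>0$, and there are positive constants $c_0,C,G$, depending only on these quantities, with the following property.*

*Call an outlier* gross *if $|y_i-x_i^T\beta^0|\ge G(1+\zeta_i)$, and let $m'$ count the outliers that are not gross. Suppose that*

$$\rho\le c_0,\qquad h\le n_0,\qquad h-m\ge\underline\alpha n_0,\qquad h-m'\ge\alpha n_0.$$

*Then, with probability tending to one as $n\to\infty$, the following hold for all admissible warm starts.*

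*(a) $R\le C$ and $2L/n_0\ge\theta_t-C\delta$.*

*(b) If $h=\lceil\alpha n_0\rceil$, then*

$$\frac{f(b)-L}{f(b)}\le1-\frac{\theta_t}{g(0)}+C\delta.$$

*If also $g_t(s)\ge g(0)+\gamma s^2$ for some $\gamma>0$ and all $s$, then $R\le C\sqrt{\delta/\gamma}$.*

With $\alpha=\underline\alpha$, part (a) places no restriction on the values of the outliers. The next result identifies when the limiting gap $1-\theta_t/g(0)$ is zero.

**Theorem 2.** *(a) There is a constant $C$, depending only on $F$ and $\alpha$, such that for all $t\ge2$ and $s\ge0$,*

$$g_t(s)\ge g(s)-Ct^{-1/4}s^2.$$

*(b) If $F$ is symmetric about zero and unimodal, then $g_2(s)\ge g(s)-s^2/2$ for all $s\ge0$.*

For $F=N(0,\sigma^2)$, we have $g(s)=g(0)+T_\alpha(Z)s^2$. Hence $\theta_t=g(0)$ for all large $t$. Since $T_{0.88}(Z)=0.509\ldots>1/2$, the order $t=2$ suffices whenever $\alpha\ge0.88$.

Known estimators supply the warm start, which gives a complete algorithm.

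**Corollary 1.** *Let the noise be Gaussian with known variance, let $\kappa$ be known, and let $h=\lceil\alpha n_0\rceil$ with $0<\alpha<1$. There are an integer $t$ depending only on $\alpha$, with $t=2$ for $\alpha\ge0.88$, positive constants $c_0,C,G$, and a polynomial-time certificate with the following property.*

*Suppose that $m\le c_0n$ and that each outlier satisfies $|y_i-x_i^T\beta^0|\ge G(\sqrt{\log n}+\zeta_i)$. If $p\to\infty$ and $\rho\to0$, then with probability tending to one it returns a $k$-sparse $b$ with*

$$\frac{f(b)-L}{f(b)}\le C\rho,\qquad\mathcal M_\beta\le\|\beta^\star\|_\infty+C\sqrt\rho.$$

## 5 Limits of certification

A certificate must remain correct on data that merely resemble the model. We construct such data with objective value $\theta_t$.

Fix $F$, $\alpha$, $t\ge1$, and $\nu>0$. Let $n,D\to\infty$ with

$$n\le D^{t+1-\nu},\qquad h=\lceil\alpha n\rceil.$$

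Let $Q$ be the law of a clean sample with $\Sigma=I$ and a given $\beta^0$ satisfying $\|\beta^0\|_0\le k/2$.

**Definition 2.** A sequence of laws $P$ for $(X,Y)$ is *hidden* if

$$|\operatorname E_P\Lambda-\operatorname E_Q\Lambda|\le o(1)\sqrt{\operatorname{Var}_Q\Lambda}$$

uniformly over polynomials $\Lambda(X,Y)$ of degree at most $D^{\nu/(4t+6)}$ with finite variance under $Q$.

**Theorem 3.** *(a) For every $\gamma>0$, there is a hidden $P$ under which $2\Theta/n\le\theta_t+\gamma$ with probability tending to one.*

*(b) If $\alpha<\alpha_t$, then $\theta_t=0$. Moreover, for any sequence $M_n$, there is a hidden $P$ under which, with probability tending to one, $\Theta=0$ and, provided $h\ge3k$, the unique minimizer has $\|\beta^\star\|_\infty>M_n$.*

We make three remarks.

- A certificate that reports $2L/n>\theta_t+\gamma$ with high probability under $Q$ distinguishes $Q$ from a hidden law. So $\theta_t$ is the sharp value throughout $D^t\ll n\ll D^{t+1}$, even when $\beta^0$ and $\Sigma$ are known. If $\alpha<\alpha_t$, the same barrier applies to any positive $L$ and any prescribed Big-M bound.
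- Let $t^\star$ be the least $t$ with $\theta_t=g(0)$. It is finite for Gaussian noise by Theorem 2. If $\alpha$ is none of the $\alpha_t$, Theorems 1 and 3 make it the exponent at which the gap vanishes. This gives Table 1.
- Theorem 3 is unconditional as a statement about polynomials. For general efficient algorithms it is standard evidence of hardness, but not a proof; see Holmgren and Wein (2021) on the limits of such evidence.

## 6 Concluding remarks

Robust subsets and LTS admit lower bounds and Big-M parameters that are always correct and are asymptotically tight on Gaussian data, at a fixed polynomial cost. Proving that a fit is good takes many more observations than finding it: about $\min(k^4,p^2)$ at 10% trimming, in the low-degree model, against about $k\log p$.

The results have three limitations. The gap tends to zero but need not equal zero in a finite sample. Tightness, unlike validity, is proved only for Gaussian clean predictors. Finally, (3.1) is large and has not been implemented. Using its smaller blocks as cuts inside a mixed-integer solver is a natural next step.

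## Appendix A Computational methods

### A.1 Proof of Proposition 1

Let $A$ be the element-by-triple incidence matrix of an instance of exact cover by 3-sets on $3a$ elements. Take

$$X=\begin{pmatrix}A&-\mathbf1\\0&1/B\end{pmatrix},\qquad Y=\begin{pmatrix}0\\1\end{pmatrix},\qquad k=a+1,\quad h=n,$$

with $B=2^{np+1}(1+n^n)$. If an exact cover exists, then $\Theta=0$ and every minimizer has last coefficient $B$.

Otherwise, let $(w,u)$ be a minimizer, and note that $2\Theta\le1$. If $u=0$, the zero vector is also optimal. If $u\ne0$, then $w$ uses at most $a$ triples and misses an element. Hence $|u|\le1$ and $\|Aw\|_2\le1+\sqrt{3a}$. We may assume the columns used by $w$ are independent. Their Gram matrix is integral with trace at most $3a$, so its smallest eigenvalue is at least $(3a)^{1-a}$. Thus $M^\star\le n^n$, and $M$ decides the instance.

To obtain any fixed trimming fraction, append rows $(x,y)=(0,2)$ without changing $h$. Every minimizer trims them. ∎

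### A.2 Proof of Proposition 2

Let $\beta=b+uv$ be feasible with $u\in J$, and let $(\lambda,q)$ be feasible for (3.1). For $|I|\ge h$,

$$\sum_{i\in I}(r_i-uz_i)^2\ge\sum_{i=1}^n\min\{(r_i-uz_i)^2,\lambda\}-(n-h)\lambda\ge\sum_{i=1}^nq_i(z_i)-(n-h)\lambda.$$

For $j\ge1$,

$$\sum_iq_{ij}\psi_j(z_i)=\Big\langle\sum_iq_{ij}W_j^S(x_i),v^{\otimes j}\Big\rangle\ge-N_j\Big(\sum_iq_{ij}W^S_j(x_i)\Big).$$

Hence $f(\beta)\ge L_J$. The zero solution gives $L_J\ge0$. A minimizer has $f(\beta^\star)\le f(b)$, so its value of $u$ is at most $R$. Finally, $\|v\|_2\le\mu^{-1/2}$. ∎

## Appendix B Optimality gap

The constant $C$ may change from line to line. Let $\mathcal A_t$ be the set of laws on $\mathbb R$ whose first $2t$ moments are those of $Z$.

### B.1 Preliminary results

We use two classical facts.

- **Chebyshev–Markov–Stieltjes inequality** (Akhiezer 1965, Section 2.5). The distribution function of any $A\in\mathcal A_t$ differs from that of $Z$ by at most $\chi_t(x)$ at each $x$.
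- **Moment duality** (Isii 1962). Because the Gaussian moment vector is interior to the moment cone, every bounded continuous $\ell$ satisfies
$$\inf_{A\in\mathcal A_t}\int\ell\,dA=\max\{\operatorname Eq(Z):q\le\ell,\ \deg q\le2t\}.$$

The identities $\psi_j'=\sqrt j\,\psi_{j-1}$ and $x\psi_j=\sqrt{j+1}\,\psi_{j+1}+\sqrt j\,\psi_{j-1}$ give

$$\frac d{dx}K_t(x,x)=2x\big(\psi_{t-1}(x)^2+\psi_{t-3}(x)^2+\cdots\big).$$

Also, $K_t(0,0)=\sum_{2l\le t}\binom{2l}l4^{-l}$ and $K_2(x,x)=(3+x^4)/2$. So $\chi_t$ is even and, for $t\ge2$,

$$\chi_t(x)\le\min\{\alpha_t,\,2x^{-4}\},\qquad\alpha_t\le Ct^{-1/2}. \tag{B.1}$$

**Lemma 1.** *For $s\ge0$ and $0<\gamma\le1$, there are $0\le\lambda\le(\operatorname E\varepsilon^2+s^2)/(1-\alpha)$ and polynomials $q_e$ of degree at most $2t$, measurable in $e\in\mathbb R$, such that*

$$q_e(z)\le\min\{(e-sz)^2,\lambda\},\qquad\operatorname Eq_\varepsilon(Z)-(1-\alpha)\lambda\ge g_t(s)-\gamma.$$

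*Their Hermite coefficients are at most $C_t(1+\lambda)$ in magnitude.*

*Proof.* With $U=\varepsilon-sz$, the expression in (4.1) is affine in the law on the convex set $\mathcal P_t$. It is concave and continuous in $\lambda$ on the stated compact interval, which contains a maximizer for every law. By the minimax theorem, some $\lambda$ satisfies

$$g_t(s)=\inf_{\mathcal P_t}\operatorname E\ell_\varepsilon(z)-(1-\alpha)\lambda,\qquad\ell_e(z):=\min\{(e-sz)^2,\lambda\}.$$

The function $\ell_e(z)$ is $2\sqrt\lambda$-Lipschitz in $e$. Choosing nearly optimal conditional laws that are constant on short intervals of $e$ shows that the infimum is at most $\operatorname E\inf_{A\in\mathcal A_t}\int\ell_\varepsilon\,dA$.

On each interval of a fine enough partition, take the dual optimizer $q$ at one point and lower it by $\gamma/2$. This gives $q_e$. Since $\lambda-q\ge0$ and $\operatorname Eq(Z)\ge0$, we have $\operatorname E|\lambda-q(Z)|\le\lambda$. Equivalence of norms bounds the coefficients. ∎

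**Lemma 2.** *Let $t\ge2$ and $\rho\le1$, and fix a measurable $a:\mathbb R\to[-1,1]$. With probability at least $1-Cn^{-2}$, for all $1\le j\le2t$ and all admissible $S$,*

$$N_j\Big(\sum_{\rm clean}a(\varepsilon_i)W_j^S(x_i)\Big)\le Cn\rho.$$

*Proof.* Condition on the noise and put $U_j=\sum_{\rm clean}a(\varepsilon_i)W_j^\Sigma(x_i)$. This is a homogeneous Gaussian chaos of order $j$. For any seminorm and any $q\ge2$, hypercontractivity gives

$$(\operatorname E\|U_j\|^q)^{1/q}\le q^{j/2}(\operatorname E\|U_j\|^2)^{1/2}.$$

We combine this with Markov's inequality at $q=C\log(np)$. Hermite orthogonality gives $\operatorname E\langle A,W_j^\Sigma(x)\rangle^2\le\kappa^j\|A\|_2^2$ for every tensor $A$.

If $k^2\le p$, each entry of $U_j$ has variance at most $Cn$. A union bound yields $\|U_j\|_\infty\le C\sqrt n\log^{j/2}(np)$.

If $k^2>p$, consider any flattening with at most $t$ indices on each side. For a $d_1\times d_2$ sum $U$ of independent centered matrices $V_i$, Tropp (2016, Theorem 1) gives

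$$(\operatorname E\|U\|_{\rm op}^2)^{1/2}\le C\sqrt{w\log(d_1+d_2)}+C\log(d_1+d_2)\big(\operatorname E\max_i\|V_i\|_{\rm op}^2\big)^{1/2},$$

where $w=\max(\|\operatorname EUU^T\|_{\rm op},\|\operatorname EU^TU\|_{\rm op})$. Summing the variance bound over rows or columns gives $w\le Cnp^t$. Since $\|W_j^\Sigma(x)\|_2\le C(\|x\|_2^j+p^{j/2})$, the last factor is at most $C(p+\log n)^t$. As $\rho\le1$, the whole expression is at most $C\sqrt{np^t\log(np)}$. Hence every such flattening has norm at most $Cn\rho$ with the stated probability.

This handles $S=\Sigma$. Comparing the generating functions $\exp(u^Tx-u^TSu/2)$ for $S$ and $\Sigma$ shows that the sum for general $S$ is $U_j$ plus a bounded linear combination of index permutations of

$$(\Sigma-S)^{\otimes l}\otimes U_{j-2l},\qquad l\ge1,$$

where $|U_0|\le n$. In the first case, each such term has entries at most $C\sqrt{n\log(np)}$, and multiplying by $Ck^t$ gives at most $Cn\rho$. In the second case, its flattening is a Kronecker product with norm at most $Cn\|\Sigma-S\|_F^l$. Here $\|\Sigma-S\|_F\le\kappa\rho$ because $t\ge2$. ∎

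### B.2 Proof of Theorem 1

Note that $n\le2n_0$. We apply Lemma 2 and Hoeffding's inequality to $O(n)$ deterministic functions of the noise, so all these bounds hold together with probability tending to one. We also assume $\sum_{\rm clean}\varepsilon_i^2\le Cn$.

Put $d_i=x_i^T(b-\beta^0)$, so that $r_i=\varepsilon_i-d_i$ on clean rows. Lemma 2 with $a=1$ and $j=2$ gives

$$\sum_{\rm clean}d_i^2\le Cn\|b-\beta^0\|_2^2,\qquad2f(b)\le\sum_{\rm clean}r_i^2\le Cn. \tag{B.2}$$

**Distant fits.** The polynomial $P(z)=K_t(0,z)^2/K_t(0,0)^2$ is nonnegative, with $P(0)=1$ and $\operatorname EP(Z)=\alpha_t$. Choose $A>1$ with $A\alpha_t<\underline\alpha$, and $a>0$ with $AP\ge1$ on $[-a,a]$. Then $1-AP(z)\le\min(z^2/a^2,1)$.

Let $J\subseteq[s_0,\infty)$. For $u\in J$, we have $(r_i-uz)^2\ge s_0^2z^2/2-r_i^2$. So the following is feasible for (3.1):

$$\lambda=s_0^2a^2/2,\qquad q_i=\lambda(1-AP)-r_i^2\ \text{ on clean rows},\qquad q_i=0\ \text{ otherwise}.$$

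Since $n-h\le(1-\underline\alpha)n_0$, Lemma 2 gives

$$2L_J\ge\lambda n_0(\underline\alpha-A\alpha_t-C\rho)-Cn,$$

with $C$ independent of $s_0$. Choose $c_0$ small and then $s_0$ large. The right side then exceeds $2f(b)+n_0\theta_t$, and $R\le s_0+1$.

**Nearby fits.** If $\delta\ge1$, the remaining bounds follow from $L\ge0$ and $R\le C$. So let $\delta<1$ and $J=[s,s+1/n]$ with $s<s_0$. Take $\lambda$ and $q_e$ from Lemma 1 with $\gamma=1/n$. On clean rows, set

$$q_i(z)=(1-\delta)q_{\varepsilon_i}(z)-\frac2\delta\Big(d_i^2+\frac{z^2}{n^2}\Big).$$

This is feasible, by the inequality $(x-w)^2\ge(1-\delta)x^2-w^2/\delta$ with $x=\varepsilon_i-sz$ and $w=d_i+(u-s)z$. The terms $d_i$ affect only the constant coefficients. Lemma 2 therefore applies even though $b$ depends on the data.

If $G$ is large, a gross outlier has $(r_i-uz)^2\ge\lambda$ for all $u\in J$ and $|z|\le\zeta_i/\sqrt\mu$. Take $q_i=\lambda$ for these rows and $q_i=0$ for the other outliers. The net multiple of $\lambda$ subtracted in (3.1) is then

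$$n-h-(m-m')\le(1-\alpha)n_0.$$

Hoeffding's inequality, Lemma 2 and (B.2) now yield

$$2L_J\ge n_0\big(g_t(s)-C\delta\big). \tag{B.3}$$

This proves (a).

**The gap.** Let $h=\lceil\alpha n_0\rceil$. The sum of the $h$ smallest $\varepsilon_i^2$ is given by the empirical form of (4.1), with a bounded maximizer. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is at most $n_0g(0)+C\sqrt{n\log n}$ with probability tending to one. The triangle inequality and (B.2) give $2f(b)\le n_0(g(0)+C\delta)$, and the gap bound follows.

Under the growth condition, (B.3) and $L_J\le f(b)$ force $\gamma s^2\le C\delta$. This bounds $R$ and proves (b).

**Positivity of $\theta_t$.** The polynomial used for distant fits gives $g_t(s)\ge s^2a^2(\alpha-A\alpha_t)/2-\operatorname E\varepsilon^2$. If $\theta_t=0$, a minimizing sequence thus has bounded $s$ and tight laws. A subsequential limit satisfies $\Pr(\varepsilon=sz)\ge\alpha$, and $s>0$ because $F$ has no atoms.

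The function $K_t(e/s,z)^2\chi_t(e/s)^2$ is continuous and nonnegative, and it equals one when $e=sz$. Its mean under any law in $\mathcal P_t$ is $\operatorname E\chi_t(\varepsilon/s)\le\alpha_t$. Fatou's lemma gives $\alpha\le\alpha_t$, a contradiction. ∎

### B.3 Proof of Theorem 2

Fix $s>0$ and a law in $\mathcal P_t$. Let $\lambda=c^2$ attain (4.1) for $\varepsilon-sZ$, so that $c\le C(1+s)$. Put $\varphi(r)=(r^2-c^2)_+$. Since $\min(r^2,c^2)=r^2-\varphi(r)$ and the second moments agree,

$$g(s)-T_\alpha(\varepsilon-sz)\le\operatorname E\varphi(\varepsilon-sz)-\operatorname E\varphi(\varepsilon-sZ). \tag{B.4}$$

**Part (a).** Let $\omega(a)=\int_{|a|}^\infty\chi_t$. Integrating the Chebyshev–Markov–Stieltjes inequality and using equality of means gives, for every $a$,

$$\big|\operatorname E[(z-a)_+\mid\varepsilon]-\operatorname E(Z-a)_+\big|\le\omega(a).$$

The same bound holds for $(a-z)_+$. Splitting integrals at $\alpha_t^{-1/4}$ and using (B.1) gives $\|\omega\|_1+\|\omega\|_\infty\le Ct^{-1/4}$.

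Now write

$$\varphi(r)=2c(|r|-c)_++2\int_c^\infty(|r|-u)_+\,du,\qquad(|r|-u)_+=(r-u)_++(-r-u)_+.$$

With $\Omega(u)=\operatorname E[\omega((\varepsilon-u)/s)+\omega((\varepsilon+u)/s)]$, the right side of (B.4) is at most

$$2cs\,\Omega(c)+2s\int_c^\infty\Omega(u)\,du.$$

The second term is at most $4s^2\|\omega\|_1$. If $B$ bounds the density of $F$, then

$$\Omega(c)\le2\min\{Bs\|\omega\|_1,\ \|\omega\|_\infty\}.$$

Use the first bound for $s\le1$ and the second for $s>1$. In both cases the total is at most $Ct^{-1/4}s^2$.

**Part (b).** We dominate every law in $\mathcal A_2$, in convex order, by one symmetric variable $Z'$.

Let $z$ have such a law. Let $E$ be an event of probability $0<w\le1/2$, and put $x=\operatorname E[z\mid E]$. The variables $1$, $z$ and $(z^2-1)/\sqrt2$ are orthonormal. If $x\ge1$, Bessel's inequality for $1_E$ and Jensen's inequality give

$$w^2\big(1+x^2+(x^2-1)^2/2\big)\le w.$$

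Hence $x\le(2/w-3)^{1/4}$, which also holds when $x<1$. Thus

$$\operatorname E[z1_E]\le H(w):=w^{3/4}(2-3w)^{1/4}.$$

For $w>1/2$, applying this to $-z$ and the complement of $E$ gives the bound $H(1-w)$.

The function $H$ is concave, with $H'(1/2)=0$. Let $Z'$ be symmetric and independent of $\varepsilon$, with upper $w$-quantile

$$H'(w)=\frac{3(1-2w)}{2w^{1/4}(2-3w)^{3/4}},\qquad0<w\le\tfrac12.$$

Taking $E=\{z>a\}$ gives

$$\operatorname E(z-a)_+\le\max_{0\le w\le1}\{H(\min(w,1-w))-aw\}=\operatorname E(Z'-a)_+.$$

So $Z'$ dominates $z$ in convex order. Its second moment is

$$\operatorname EZ'^2=2\int_0^{1/2}H'(w)^2\,dw=\frac92\left[\Big(1-\frac{4w}3\Big)\sqrt{\frac w{2-3w}}\right]_0^{1/2}=\frac32.$$

Next we show that $|Z'|$ is stochastically larger than $|Z|$. Let $a(w)$ be the upper $w$-quantile of $Z$.

- For $0.075\le w\le1/2$, the bound $w(2-3w)^3\le9/16$ gives $H'(w)\ge\sqrt3(1-2w)$. This is at least $a(w)$, because $a$ is convex, $a(1/2)=0$, and $a(0.075)<1.44<0.85\sqrt3$.
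- For $w\le0.075$, Mills' inequality gives $w\,a(w)^4\le\max_xx^3e^{-x^2/2}/\sqrt{2\pi}<0.463$. Meanwhile, $wH'(w)^4=81(1-2w)^4/(16(2-3w)^3)$ is decreasing and exceeds $0.472$ at $w=0.075$.

Since $\varphi$ is convex, we may replace $z$ by $Z'$ in the right side of (B.4). The result equals

$$\frac{s^2}2-\Big(\operatorname E\min\{(\varepsilon-sZ')^2,c^2\}-\operatorname E\min\{(\varepsilon-sZ)^2,c^2\}\Big).$$

For symmetric unimodal noise, $\operatorname E\min\{(\varepsilon-x)^2,c^2\}$ is even in $x$ and nondecreasing in $|x|$. The bracket is therefore nonnegative. ∎

### B.4 Proof of Corollary 1

By Theorem 2 and (B.1), choose $t$ such that $\alpha_t<\alpha$ and $g_t(s)\ge g(0)+\gamma s^2$ for some $\gamma>0$. By scaling, $t$ depends only on $\alpha$. For small $c_0$, the condition on $h-m$ in Theorem 1 holds. It remains to construct a warm start.

Liu and Novikov (2024) give a polynomial-time estimator with $\ell_2$ error $O(\sigma)$ and failure probability $p^{-10}$. It applies to Gaussian designs with eigenvalues bounded above and below, $n\ge Ck^2\log p$, and a small enough constant fraction of arbitrary rows. Keeping its $k$ largest entries at most doubles the error.

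With probability tending to one, the resulting residuals are at most $C(\sqrt{\log n}+\zeta_i)$ on all clean rows. For large $G$, they exceed this level on all outliers. The clean rows are thus identified.

On these rows, the Lasso restricted to its $k$ largest entries gives $\|b-\beta^0\|_2\le C\sqrt{k\log(np)/n}\le C\rho$ (Bickel, Ritov and Tsybakov 2009; Raskutti, Wainwright and Yu 2010). Among matrices with eigenvalues in $[1/\kappa,\kappa]$, let $S$ be closest entrywise to the sample covariance of these rows. The pair $(b,S)$ is admissible after enlarging $\kappa$.

Run Algorithm 1 on the full sample and apply Theorem 1(b). Proposition 2 gives $\mathcal M_\beta\le\|\beta^\star\|_\infty+2R/\sqrt\mu$, and it ensures validity whether or not the warm start succeeds. ∎

## Appendix C Limits of certification

### C.1 Moment matching

Call a linear functional on polynomials of degree at most $2t+1$ *strictly positive* if it is positive on every nonzero nonnegative polynomial. This is an open condition. It involves only degrees up to $2t$, since nonnegative polynomials have even degree.

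**Lemma 3.** *Every strictly positive functional is integration against a bounded, nonnegative, compactly supported function.*

*Proof.* The functionals of that form make up a convex cone. If ours lay outside it, separation would give a nonzero polynomial $q$ on which ours is nonpositive and every member of the cone is nonnegative. The latter property forces $q\ge0$, a contradiction. ∎

### C.2 Proof of Theorem 3

We first construct laws in $\mathcal P_t$ for which $z$, given $\varepsilon$, has a density supported in a fixed interval $[-B,B]$ and matches $2t+1$ Gaussian moments.

**The law for (a).** Choose $s$ and a law in $\mathcal P_t$ with $T_\alpha(\varepsilon-sz)<\theta_t+\gamma/2$. This inequality survives small weak perturbations. Resample $\varepsilon$ within the cells of a fine finite partition, so that only finitely many conditional laws $A\in\mathcal A_t$ remain.

Fix a small $w>0$. By truncation and smoothing, approximate each $A$ by a law $A'$ with compactly supported density, both weakly and in its first $2t$ moments. On degrees up to $2t$, the functional

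$$q\mapsto\operatorname Eq(Z)-(1-w)\int q\,dA'$$

is then close to $w\operatorname Eq(Z)$, so it is strictly positive. Lemma 3 represents it by a function of mass $w$. Adding this function to $(1-w)A'$ gives the required conditional law.

**The law for (b).** Choose $\alpha<\alpha'<\alpha_t$. A nonnegative polynomial $q$ of degree at most $2t$ is a sum of squares, so Cauchy–Schwarz gives $\alpha_tq(0)\le\operatorname Eq(Z)$. Hence $q\mapsto\operatorname Eq(Z)-\alpha'q(u)$ is strictly positive at $u=0$.

For $|u|\le u_0$ with $u_0$ small, these functionals lie in a simplex of strictly positive functionals. Applying Lemma 3 to its vertices represents them by functions $\varphi_u$ with a common compact support, measurably in $u$.

Choose $a$ with $\alpha'\Pr(|\varepsilon|\le a)>\alpha$, and take any $s\ge a/u_0$. When $|\varepsilon|\le a$, draw $z$ from $\alpha'\delta_{\varepsilon/s}+\varphi_{\varepsilon/s}$. Otherwise, draw it from the density that Lemma 3 gives for $q\mapsto\operatorname Eq(Z)$. Apart from this one atom, the law has the properties above, with $B$ independent of $s$. Since $\Pr(\varepsilon=sz)>\alpha$, we have $\theta_t=0$.

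**Planting.** Put $k'=\lfloor k/2\rfloor$, and form $k'$ disjoint blocks of $\lfloor p/k'\rfloor$ coordinates. Let $v$ have one uniformly placed entry $\pm1/\sqrt{k'}$ in each block, with independent signs. Given $v$, draw the rows independently as

$$x_i=z_iv+(I-vv^T)\xi_i,\qquad y_i=x_i^T\beta^0+\varepsilon_i,$$

where $(\varepsilon_i,z_i)$ has the law just constructed and $\xi_i\sim N(0,I)$ is independent of it. This defines $P$.

The vector $\beta^0+sv$ is $k$-sparse and has residuals $\varepsilon_i-sz_i$. The law of large numbers gives the claims about $\Theta$.

In (b), the rows with $z_i=\varepsilon_i/s$ have a density in $x_i$, and the other rows have a joint density in $(x_i,y_i)$. Almost surely, any other $k$-sparse vector fits fewer than $2k$ rows of the first kind and at most $k$ of the second. The minimizer is therefore unique if $h\ge3k$. Taking $s>\sqrt k\,(M_n+\|\beta^0\|_\infty)$ gives the coefficient bound.

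**The law is hidden.** Put $j_0=2t+2$ and $d=\lfloor D^{\nu/(4t+6)}\rfloor$, and define

$$\phi_v(x,\varepsilon)=\sum_{j=j_0}^d\operatorname E[\psi_j(z)\mid\varepsilon]\,\psi_j(x^Tv).$$

Cramér's inequality $|\psi_j(z)|\le2e^{z^2/4}$ bounds each coefficient by a constant. Hermite orthogonality then gives

$$|\operatorname E_Q\phi_v\phi_{v'}|\le Cd\,|v^Tv'|^{j_0}.$$

Given the noise, $\Lambda$ is a polynomial of degree at most $d$ in $X$. Expanding it in Hermite polynomials, one row at a time, shows that

$$\operatorname E_P[\Lambda\mid v]=\operatorname E_Q\Big[\Lambda\prod_{i=1}^n\big(1+\phi_v(x_i,\varepsilon_i)\big)\Big].$$

In the expanded product, terms involving more than $d$ rows are orthogonal to $\Lambda$. Terms involving different sets of rows are orthogonal to each other. With $v'$ an independent copy of $v$, Cauchy–Schwarz yields

$$\frac{(\operatorname E_P\Lambda-\operatorname E_Q\Lambda)^2}{\operatorname{Var}_Q\Lambda}\le\sum_{l=1}^d(Cnd)^l\operatorname E|v^Tv'|^{j_0l}. \tag{C.1}$$

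Let $D'=\min(k'^2,p)\ge D/9$. The blocks are independent, and $v$ and $v'$ choose the same coordinate of a block with probability at most $2k'/p$. Since $\cosh x-1\le x^2$ for $|x|\le1$,

$$\operatorname Ee^{\pm\sqrt{D'}\,v^Tv'}\le\Big(1+\frac{2k'}p\cdot\frac{D'}{k'^2}\Big)^{k'}\le e^2.$$

Thus $\operatorname E|v^Tv'|^j\le2e^2j!\,D'^{-j/2}$, and (C.1) is at most

$$2e^2\sum_{l\ge1}\Big(\frac{Cn\,d^{2t+3}}{D^{t+1}}\Big)^l\le2e^2\sum_{l\ge1}\big(CD^{-\nu/2}\big)^l\longrightarrow0.\qquad∎$$
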